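\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\Box$\par\medskip}

\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\bP}{\mathbf P}
\newcommand{\E}{\mathrm E}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}

\begin{document}

\title{Adapting BH to Control the FDR in Every Subfamily of a Classification:\\
$\varepsilon$-Nets Determine the Price Under Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discoveries among classified hypotheses are usually read one row, one column or one space-time window at a time, and control of the overall false discovery rate (FDR) says nothing about these parts. This article asks how far the critical constants $\alpha k/N$ of the Benjamini--Hochberg (BH) procedure must be lowered if one list of discoveries is to have FDR at most $\alpha$ within every member of a given system of overlapping subfamilies. We assume that the null $p$-values are independent of each other and of the remaining ones, allow randomized procedures, and take $\alpha\le 1/8$ in the lower bounds. For every system, we determine the price of this guarantee up to universal constants, in the worst case over the placement of the hypotheses and over all thresholds up to a given one. It equals the largest factor by which an $\varepsilon$-net for the system must exceed $1/\varepsilon$ in size, over the corresponding range of $\varepsilon$. A single data-adaptive procedure attains it. For all intervals of one ordered criterion, the price is a constant. For all windows of an ordered two-way table, the best critical constants are of order $\alpha k/(N\log\log k)$. For all subtables of an unordered $m\times n$ table, the price is of order $m+n$. Every system either allows the BH constants up to a factor $O(\log k)$ or, in the worst case, allows no more than a constant multiple of the Bonferroni threshold. The characterization fails if independence is weakened to positive regression dependence.
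\end{abstract}

\section{Introduction}

The hypotheses of a large study often come with a classification, such as genes by tissues, locations by times, or microbes by environments. \citet{Hu2010} showed how a one-way classification can be turned into weights for the procedure of \citet{BH1995}, and \citet{NS2018} did so for two-way classifications. These procedures control the FDR across all hypotheses. Their output, however, is interpreted through the classification. Nandi and Sarkar, for instance, display their microbiome discoveries by taxonomic family and by environment.

The overall guarantee does not pass to such parts \citep{FR2001,Efron2008}. When BH makes $k$ rejections among $N$ hypotheses, it uses the threshold $\alpha k/N$. Under independence, a signal-free region with many more than $N/(\alpha k)$ hypotheses is then nearly certain to contain a rejection, so its FDR is close to one. One would like a single list that is reliable in every region that the classification makes meaningful. If only the whole set has to be protected, BH suffices. If every subset has to be protected, then so does the set of true nulls, and the requirement becomes familywise error control. Classifications of practical interest lie between these extremes.

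Several lines of work come close to this problem. \citet{LZ2023} control the overall FDR together with the FDR in each of several disjoint groups. \citet{BB2014} control an average of the error rates over selected families. The p-filter of \citet{BR2017} handles several partitions at once, but for each partition it counts falsely rejected groups, not false discoveries inside a group. \citet{KSB2023} control the FDR after a prespecified filter has been applied to the list. Closed testing \citep{GS2011} bounds the number of errors in all subsets, and the closure principle of \citet{Xu2025} represents all procedures that control an expected loss. To our knowledge, no earlier result identifies, for a given system of overlapping subfamilies, how much of the power of BH can be kept.

This article gives such a result under independence. Write a threshold as $\alpha L/N$, so that $L=1$ is Bonferroni. BH can use this threshold as soon as $L$ of the $p$-values fall below it. Let $k^*(L)$ be the number of $p$-values that must fall below it when all subfamilies are protected, in the worst case over the placement of the hypotheses (Definition~\ref{def:price}). Let $f(l)$ be the number of points needed to meet every subfamily that holds a fraction $1/l$ of a finite set, which is the size of a $(1/l)$-net. Our main result, Theorem~\ref{th:main}, states that for every system, $\alpha\le1/8$ and $L\ge300$,
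\[
\max_{l\le L}\frac{k^*(l)}{l}\;\asymp\;\max_{l\le L}\frac{f(l)}{l},
\]
with universal constants. Neither the number of hypotheses nor the number of subfamilies appears. Under the same conditions we obtain the following orders, where unordered tables have $m\ge n$.

\begin{center}
\begin{tabular}{ll}
\hline
Protected subfamilies & Order of $k^*(L)$\\
\hline
Intervals of one ordered criterion; discs in the plane & $L$\\
Windows of two or three ordered criteria & $L\log\log L$\\
Windows of a fixed number $\nu\ge4$ of ordered criteria & $L\log L$\\
Unions of rows and unions of columns of an $m\times n$ table & $L$, if $L\ge m\log^4(2L)$\\
Subtables of an $m\times n$ table & $mL$, if $L\le n$\\
Any system of infinite Vapnik--Chervonenkis (VC) dimension & $\infty$\\
\hline
\end{tabular}
\end{center}

Section 2 sets up the problem and collects the combinatorial tools. Section 3 constructs our procedure, first at a fixed threshold and then in a data-adaptive form, and proves its finite-sample FDR control and its power guarantee. Section 4 proves a lower bound for all procedures and derives the main theorem. Section 5 treats one-, two- and multi-way classifications and shows that positive dependence cannot replace independence. Section 6 contains concluding remarks.

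\section{Preliminaries and Basic Methodologies}

A \emph{classification system} is a nonempty set $\cX$ of types together with a collection $\cS$ of subsets of $\cX$ that includes $\cX$ itself. In a two-way table the types are the cells, and $\cS$ might consist of all subtables. A \emph{layout} is a finite list of hypotheses $H_1,\ldots,H_N$ with known types $x_1,\ldots,x_N$, not necessarily distinct. We identify $S\in\cS$ with the \emph{subfamily} $\{i:x_i\in S\}$. Let $\bP=(P_1,\ldots,P_N)$ be the $p$-values, $P_{(k)}$ the $k$th smallest of them, and $I_0$ the set of true nulls.

\begin{assump}\label{as:ind}
The $P_i$, $i\in I_0$, are $U(0,1)$, mutually independent, and independent of the other $p$-values.
\end{assump}

A procedure produces a rejection set $R$ from $\bP$ and from independent randomization. For $S\in\cS$, let
\[
\FDP_S=\frac{|R\cap S\cap I_0|}{\max\{|R\cap S|,1\}},\qquad \FDR_S=\E(\FDP_S).
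\]

\begin{defn}
A procedure is \emph{valid} if $\FDR_S\le\alpha$ for every $S\in\cS$, every $I_0$, and every distribution of $\bP$ that satisfies Assumption~\ref{as:ind}.
\end{defn}

We measure power by the property that defines a stepup procedure: it makes at least $k$ rejections whenever $P_{(k)}$ is at most the $k$th critical constant. A fixed fraction of loss is permitted.

\begin{defn}\label{def:price}
For positive integers $k$ and $L$, a procedure has property $G(k,L)$ if
\[
P_{(k)}\le\frac{\alpha L}{N}\quad\Longrightarrow\quad
\E\left[\min\{|R|,k\}\mid\bP\right]\ge\frac{3k}{4}.
\]
The condition is vacuous if $k>N$. Let $k^*(L)$ be the least $k$ such that every layout admits a valid procedure with property $G(k,L)$, and $\infty$ if there is none. The \emph{price} of the system up to $L$ is
\[
\Pi(L)=\max_{l\le L}\,k^*(l)/l .
\]
\end{defn}

BH has property $G(k,k)$ for every $k$, and the Bonferroni procedure has property $G(k,1)$.

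Two combinatorial quantities will describe the price. Let $\cU_l$ be the class of unions of at most $l$ members of $\cS$, including the empty union. Let $d_l\ge1$ be its VC dimension, that is, the supremum of the sizes of finite sets $X\subseteq\cX$ all of whose subsets have the form $X\cap U$ with $U\in\cU_l$. Such an $X$ is called shattered. A \emph{$(1/l)$-net} of a finite nonempty $X\subseteq\cX$ is a subset of $X$ that meets every $S\in\cS$ with $|S\cap X|\ge|X|/l$. Let $f(l)$ be the supremum over $X$ of the size of a smallest such net. Put
\[
\Phi(L)=\max_{l\le L}\frac{f(l)}{l},\qquad
\Gamma(L)=\max_{l\le L}\Big(1+\frac{d_l}{l}\Big),\qquad
\Psi(L)=\max_{l\le L}\,(l+d_l)\Big(1+\log_2\frac Ll\Big)^4 .
\]
All three are non-decreasing. Throughout, $c$ and $C$ are positive constants, universal unless stated otherwise, and $a\asymp b$ means $cb\le a\le Cb$. We use two classical results.

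\begin{result}[\citealp{Sauer1972}]\label{res:sauer}
If $1\le d\le K$, a class of VC dimension at most $d$ has at most $(eK/d)^d$ distinct intersections with a set of at most $K$ points.
\end{result}

\begin{result}[\citealp{HW1987,Blumer1989}]\label{res:hw}
For a class of VC dimension at most $d$, where $d\ge1$, every finite nonempty set has a $(1/l)$-net of size at most $Cdl\log(2l)$.
\end{result}

\begin{lemma}\label{lem:double}
We have $d_{2l}\le10d_l$, $\Gamma(2L)\le10\Gamma(L)$, $\Psi(2L)\le160\Psi(L)$, and
\[
L+d_L\le\Psi(L)\le41\,L\,\Gamma(L).
\]
\end{lemma}

\begin{proof}
Each member of $\cU_{2l}$ is a union of two members of $\cU_l$. By Result~\ref{res:sauer}, $\cU_{2l}$ has at most $(10e)^{2d_l}<2^{10d_l}$ intersections with a set of $10d_l$ points, which gives the first claim. The next two follow by comparing the term indexed by $l\le2L$ with the term indexed by $\lceil l/2\rceil\le L$. For the last, take $l=L$ to get the left inequality, and use $(1+\log_2x)^4\le41x$ for $x\ge1$ to get the right one.
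\end{proof}

\begin{lemma}\label{lem:nets}
For every system and every $L\ge2$, $\Gamma(L)\asymp\Phi(L)$.
\end{lemma}

The proof is in the Appendix. The connection between the VC dimension of unions and lower bounds for nets appears in \citet{CMK2019}. We need it in both directions.

\section{Peeled BH Procedure: Adapting BH to a System of Subfamilies}

In this section $d_1<\infty$. We allow non-stochastic weights $w_i>0$, which multiply the $p$-values as in \citet{NS2018} and satisfy $\sum_{i=1}^Nw_i^{-1}\le N$. Write $\mu_i=1/(Nw_i)$ and $\mu(A)=\sum_{i\in A}\mu_i$, so that the total mass is at most one. The unweighted case is $w_i=1$.

A natural approach is to discard every subfamily that contains too few small $p$-values for its size. There are two obstacles. First, the $p$-values that save a subfamily from being discarded may themselves be null, so they must be held out. Second, discarding one subfamily can remove the signals that justified keeping another, so the check must be repeated on fresh $p$-values. We repeat it on scales running from coarse to fine. A discarded hypothesis keeps some probability of being tested, and this probability grows by a factor of four with each round it survives. In this way the discoveries expected from one round pay for the errors expected from the next.

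Holding out hypotheses is borrowed from \citet{IH2021}, and repairing one offending subgroup at a time is familiar from multicalibration \citep{HJ2018}.

\subsection{Peeled BH Procedure at a Fixed Threshold}

Fix $0<\delta\le1/8$ and $L=2^T$, with $T\ge0$ an integer. Put
\[
a=\frac{\alpha\delta}{21},\qquad
\rho_r=\frac{\delta}{(T-r+1)(T-r+2)}\quad(r=1,\ldots,T),\qquad
\rho_0=1-\sum_{r=1}^T\rho_r\ge1-\delta .
\]
The members of $\cC=\{i:P_i\le aL\mu_i\}$ are called \emph{candidates}. The procedure has three steps.

\begin{enumerate}
\item Assign the hypotheses independently to folds $0,1,\ldots,T$ with probabilities $\rho_0,\ldots,\rho_T$. Let $\cC_r$ be the set of candidates in fold $r$.

\item Let $D_0$ be the set of all hypotheses. For $r=1,\ldots,T$, start with $D=D_{r-1}$. As long as some $S\in\cS$ satisfies
\begin{equation}\label{eq:peel}
\mu(S\cap D)>2^{-r}+\frac{|S\cap D\cap\cC_r|}{L\rho_r},
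\end{equation}
replace $D$ by $D\setminus S$, taking the first such subfamily in a fixed order. Call the final set $D_r$.

\item Let $h(i)=\max\{r:i\in D_r\}$ and $q_i=4^{h(i)-T}$. Activate each hypothesis $i$ of fold $0$ independently with probability $q_i$. Reject the activated candidates.
\end{enumerate}

Each removal in round $r$ takes away more than $2^{-r}$ of the mass, so that round makes fewer than $2^r$ removals. Note also that $D_r$ is a function of $\cC_1,\ldots,\cC_r$ alone.

\begin{theorem}\label{th:valid}
Under Assumption~\ref{as:ind}, the Peeled BH procedure has $\FDR_S\le\alpha$ for every $S\in\cS$.
\end{theorem}

\begin{proof}
Fix $S$, and let
\[
\xi_i=\frac{I(i\text{ is activated})}{1+|(R\cap S)\setminus\{i\}|},\qquad
X=\sum_{i\in S\cap\cC_0}q_i,\qquad
\Lambda=L\sum_{i\in S}\mu_iq_i .
\]
Then $\FDP_S=\sum_{i\in S\cap I_0}I(i\in\cC)\,\xi_i$. The variable $\xi_i$ vanishes unless $i$ is in fold $0$, and in that case it does not involve $P_i$. Assumption~\ref{as:ind} therefore gives $\FDR_S\le aL\sum_{i\in S}\mu_i\E(\xi_i)$.

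If $B$ is a sum of independent Bernoulli variables and has mean $\lambda$, then
\[
\E\frac1{1+B}=\int_0^1\E(s^B)\,ds\le\int_0^1e^{-\lambda(1-s)}\,ds\le\min\{1,1/\lambda\}.
\]
Given $\bP$ and the folds, $|(R\cap S)\setminus\{i\}|$ is such a sum. It is independent of the activation of $i$ and has mean at least $X-1$. Treating $X\le2$ and $X>2$ separately, we see that the conditional mean of $\xi_i$ is at most $3q_i/(1+X)$. Hence
\begin{equation}\label{eq:load}
\FDR_S\le3a\,\E\Big(\frac{\Lambda}{1+X}\Big).
\end{equation}

From now on condition on $\bP$. Put $v_r=4^{r-T}$ and, for $r\ge1$,
\[
y_r=|S\cap D_{r-1}\cap\cC_r|,\qquad
z_r=|S\cap D_{r-1}\cap\cC_0|,\qquad
Y_r=y_r-3\rho_rz_r .
\]
At the end of round $r$, inequality \eqref{eq:peel} fails for $S$. Since $D_r\subseteq D_{r-1}$, this gives $\mu(S\cap D_r)\le2^{-r}+y_r/(L\rho_r)$. Also $\mu(S\cap D_0)\le1$, $q_i\le\sum_{r\le h(i)}v_r$ and $Lv_r2^{-r}=2^{r-T}$. Therefore
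\[
\Lambda\le L\sum_{r=0}^Tv_r\,\mu(S\cap D_r)
\le2+\sum_{r=1}^T\frac{v_ry_r}{\rho_r}
\le2+3\sum_{r=1}^Tv_rz_r+\sum_{r=1}^T\frac{v_rY_r^+}{\rho_r}.
\]
A hypothesis $i\in S\cap\cC_0$ contributes at most $\sum_{r\le h(i)+1}v_r\le16q_i/3$ to $\sum_rv_rz_r$. Thus $3\sum_rv_rz_r\le16X$, and
\begin{equation}\label{eq:ratio}
\frac{\Lambda}{1+X}\le16+\sum_{r=1}^T\frac{v_rY_r^+}{\rho_r}.
\end{equation}

To bound $\E(Y_r^+)$, condition further on $\cC_1,\ldots,\cC_{r-1}$, which fixes $D_{r-1}$. The remaining candidates have independent folds. Each is in fold $r$ with probability $\gamma\rho_r$ and in fold $0$ with probability $\gamma\rho_0$, where $\gamma=(1-\rho_1-\cdots-\rho_{r-1})^{-1}\ge1$. Each of them that lies in $S\cap D_{r-1}$ contributes the factor
\[
1+\gamma\left\{(e-1)\rho_r-\rho_0(1-e^{-3\rho_r})\right\}
\]
to the conditional mean of $e^{Y_r}$. Since $\rho_r\le1/16$ and $\rho_0\ge7/8$, we have $\rho_0(1-e^{-3\rho_r})\ge\frac78\cdot\frac{29}{32}\cdot3\rho_r>(e-1)\rho_r$. The factor is thus at most one, and $\E(Y_r^+)\le\E(e^{Y_r})\le1$. Finally,
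\[
\sum_{r=1}^T\frac{v_r}{\rho_r}\le\frac1\delta\sum_{j\ge0}(j+1)(j+2)4^{-j}=\frac{128}{27\delta}<\frac5\delta .
\]
By \eqref{eq:load} and \eqref{eq:ratio}, $\FDR_S\le3a(16+5/\delta)\le21a/\delta=\alpha$.
\end{proof}

The complexity of $\cS$ played no part in this proof. It enters only through the number of candidates that are lost.

\begin{theorem}\label{th:power}
For every $\bP$ with $K=|\cC|\ge45^2\delta^{-4}\Psi(L)$, the Peeled BH procedure satisfies $\E(|R|\mid\bP)\ge(1-2\delta)K$.
\end{theorem}

\begin{proof}
Condition on $\bP$ and write $\Psi=\Psi(L)$. Let $M_r$ be the set of candidates in $D_{r-1}$ that are not in folds $1,\ldots,r-1$, and let $W_r=M_r\setminus D_r$. Every candidate of fold $0$ that lies in $D_T$ is rejected. Hence
\begin{equation}\label{eq:loss}
\E|\cC\setminus R|\le\delta K+\sum_{r=1}^T\E|W_r| .
\end{equation}
Adding up \eqref{eq:peel} over the removals of round $r$ gives
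\begin{equation}\label{eq:seen}
|W_r\cap\cC_r|\le L\rho_r\,\mu(D_{r-1}\setminus D_r).
\end{equation}
Moreover, $W_r$ belongs to $\mathcal W_r=\{M_r\cap U:U\in\cU_{2^r}\}$.

Condition on $\cC_1,\ldots,\cC_{r-1}$, which fixes $\mathcal W_r$. The members of $M_r$ fall in fold $r$ independently, each with probability at least $\rho_r$. Since $1-e^{-1}>1/2$, every fixed $W\subseteq M_r$ satisfies $\E\exp\{\rho_r|W|/2-|W\cap\cC_r|\}\le1$. Jensen's inequality then gives
\begin{equation}\label{eq:max}
\E\max_{W\in\mathcal W_r}\left\{\rho_r|W|/2-|W\cap\cC_r|\right\}\le\log|\mathcal W_r| .
\end{equation}
Put $j=T-r+1$. By the definition of $\Psi$, $d_{2^r}\le\Psi/j^4\le K$. So Result~\ref{res:sauer} bounds $\log|\mathcal W_r|$ by $\Psi j^{-4}\log(eKj^4/\Psi)$. As $1/\rho_r\le2j^2/\delta$, \eqref{eq:seen} and \eqref{eq:max} yield
\[
\E|W_r|\le2L\,\E\,\mu(D_{r-1}\setminus D_r)+\frac{4\Psi}{\delta}\cdot\frac{\log(eK/\Psi)+4\log j}{j^2}.
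\]
Now sum over $r$, using $\sum j^{-2}<1.7$, $\sum j^{-2}\log j<0.95$, $L\le\Psi\le K$ and $\log(ex)\le2\sqrt x$:
\[
\sum_{r=1}^T\E|W_r|\le2L+\frac{22\Psi}{\delta}\log\frac{eK}{\Psi}\le\frac{45\sqrt{K\Psi}}{\delta}\le\delta K .
\]
The theorem follows from \eqref{eq:loss}.
\end{proof}

\subsection{Data-Adaptive Peeled BH Procedure}

We now let the data choose $L$. Put $B=45^2\delta^{-4}$ and $k_j=B\Psi(2^j)$ for $j\ge0$. Place each hypothesis independently in a pilot set with probability $\delta$. Let $K_j$ be the number of hypotheses with $P_i\le a2^j\mu_i$, of which $K_j'$ are in the pilot set and $K_j''$ are not. Let $\hat\jmath$ be the largest $j$ with $K_j'\ge k_j$, and reject nothing if there is no such $j$. Otherwise, apply the Peeled BH procedure with $L=2^{\hat\jmath}$ to the hypotheses outside the pilot set, keeping their masses $\mu_i$.

\begin{theorem}\label{th:adapt}
Under Assumption~\ref{as:ind}, the Data-Adaptive Peeled BH procedure has $\FDR_S\le\alpha$ for every $S\in\cS$. Moreover, there is a constant $C_\delta$, depending only on $\delta$, with the following property. For all positive integers $L$ and $k\ge C_\delta\Psi(L)$, if at least $k$ of the weighted $p$-values $w_iP_i$ are at most $\alpha L/N$, then
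\[
\E\left[\min\{|R|,k\}\mid\bP\right]\ge(1-4\delta)k .
\]
\end{theorem}

\begin{proof}
Given the pilot set and its $p$-values, the other hypotheses still satisfy Assumption~\ref{as:ind}, and their total mass is at most one. The first claim follows from Theorem~\ref{th:valid}.

For the second, condition on $\bP$ and let $j$ be the least integer with $a2^j\ge\alpha L$. Then $2^j<42L/\delta$. By Lemma~\ref{lem:double} we can choose $C_\delta$ so that $k\ge C_\delta\Psi(L)$ implies $k\ge2k_j/\delta$. Also $K_j\ge k$. Consider two unfavourable events.

The first is $|K_j'-\delta K_j|>\delta K_j/2$. By Chebyshev's inequality its probability is at most $4/(\delta K_j)\le2/B$.

The second is that $K_u'\ge k_u>K_u''$ for some $u$. For a given $u$ this requires $K_u\ge k_u$ and $K_u'>K_u/2$, so by Chebyshev's inequality its probability is at most $64\delta/(9K_u)\le1/k_u$. Since $k_u\ge B2^u$, the sum over $u$ is at most $2/B$.

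Outside these events, $K_j'\ge k_j$. Therefore $\hat\jmath\ge j$, $K''_{\hat\jmath}\ge k_{\hat\jmath}$, and $K''_{\hat\jmath}\ge K_j''\ge(1-3\delta/2)k$. Since $|R|\le K''_{\hat\jmath}$, we have
\[
\min\{|R|,k\}\ge\frac{|R|}{K''_{\hat\jmath}}\min\{K''_{\hat\jmath},k\}.
\]
Apply Theorem~\ref{th:power} given the pilot set. As $4/B\le\delta/2$, the required expectation is at least $(1-\delta/2)(1-2\delta)(1-3\delta/2)k\ge(1-4\delta)k$.
\end{proof}

\begin{remark}\rm
Theorem~\ref{th:adapt} remains true, with the same proof, if $\Psi$ is replaced by a non-decreasing upper bound that satisfies the doubling inequality of Lemma~\ref{lem:double}. The weights may also be learned, in any manner, from a further set of hypotheses that is chosen without looking at the $p$-values and never rejected. One simply conditions on that set. Row and column weights of the Nandi--Sarkar type can be used in this way, once they are normalized over all hypotheses.
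\end{remark}

\section{The Price of a Classification}

The next lemma applies to every procedure. It says that if randomly placed signals leave most hypotheses covered by about $l$ signal-free subfamilies, then no threshold much above $\alpha l/N$ can be used.

\begin{lemma}\label{lem:lower}
Let $\alpha\le1/8$, $N\ge64k$ and $\alpha L<N$. Suppose that a layout of $N$ hypotheses admits a valid procedure with property $G(k,L)$. Let $I_1$ contain each index independently with probability $\theta=2k/N$.
\begin{enumerate}
\item[(i)] We have $L<5k$.
\item[(ii)] Suppose that for each value of $I_1$ one can choose $\ell(I_1)$ subfamilies disjoint from $I_1$, with union $Z$, such that $\E\,\ell(I_1)\le l$ and $\E|Z|\ge31N/32$. Then $L<300\,l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau=\alpha L/N$. Given $I_1$, generate independent $p$-values that are $U(0,\tau)$ on $I_1$ and $U(0,1)$ on its complement $I_0$. Put $\cC=\{i:P_i\le\tau\}$. Validity holds conditionally on $I_1$. Since
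\[
\Pr(|I_1|<k)\le4^{k-1}\E\big(4^{-|I_1|}\big)\le4^{k-1}e^{-3k/2}\le1/4,
\]
property $G(k,L)$ gives
\begin{equation}\label{eq:many}
\E\min\{|R|,k\}\ge9k/16 .
\end{equation}
Given $\bP$ and $R$, each member of $\cC$ is null with probability $\eta$, where $\eta/(1-\eta)=(1-\theta)\tau/\theta$. All other hypotheses are null.

(i) By \eqref{eq:many}, $\alpha\ge\E(\FDP_{\cX})\ge\eta\Pr(R\ne\emptyset)\ge9\eta/16$. So $\eta\le2/9$, and
\[
\frac{(1-\theta)\alpha L}{2k}=\frac{\eta}{1-\eta}\le\frac{16\alpha}{7}.
\]
Since $\theta\le1/32$, this gives $L<5k$.

(ii) Considering $|R|\le k$ and $|R|>k$ separately shows that
\begin{equation}\label{eq:true}
\min\{|R|,k\}\le|R\cap I_1|+k\,\FDP_{\cX}.
\end{equation}
Hence $\E|R\cap I_1|\ge7k/16$. Put $N'=(1-\theta)N$. The posterior odds above give
\begin{equation}\label{eq:swap}
\frac{\E|R\cap\cC\cap I_0|}{\tau N'}=\frac{\E|R\cap I_1|}{\theta N}\ge\frac7{32}.
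\end{equation}

We now bound the left side from above. Condition on $I_1$, and split $Z$ into disjoint sets $Z_j$, one inside each chosen subfamily. These subfamilies are entirely null, so the event $A_j=\{R\cap Z_j\ne\emptyset\}$ has probability at most $\alpha$. The count $F_j=|\cC\cap Z_j|$ is binomial, with mean $\tau|Z_j|$ and no larger variance. By the Cauchy--Schwarz inequality,
\[
\E\big(|R\cap\cC\cap Z_j|\mid I_1\big)\le\E\big(F_j\,I(A_j)\mid I_1\big)\le\alpha\tau|Z_j|+\sqrt{\alpha\tau|Z_j|}.
\]
Sum over $j$ and average over $I_1$, using Cauchy--Schwarz in both steps. Since $\E|Z|\le N'$,
\[
\E|R\cap\cC\cap Z|\le\alpha\tau N'+\sqrt{\alpha\tau lN'} .
\]
Also $\E|\cC\cap(I_0\setminus Z)|=\tau(N'-\E|Z|)\le\tau N'/32$. Substituting in \eqref{eq:swap},
\[
\frac7{32}\le\frac1{32}+\alpha+\sqrt{\frac{l}{(1-\theta)L}} .
\]
The square root is therefore at least $1/16$, and $L\le256\,l/(1-\theta)<300\,l$.
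\end{proof}

\begin{theorem}\label{th:main}
Let $\alpha\le1/8$ and $L\ge300$. For every classification system, with validity required under Assumption~\ref{as:ind},
\begin{equation}\label{eq:main}
c\,(L+d_L)\;\le\;k^*(L)\;\le\;C\max_{l\le L}\,(l+d_l)\Big(1+\log_2\frac Ll\Big)^4 ,
\end{equation}
and
\begin{equation}\label{eq:price}
\Pi(L)\;\asymp\;\max_{l\le L}\Big(1+\frac{d_l}{l}\Big)\;\asymp\;\max_{l\le L}\frac{f(l)}{l}.
\end{equation}
All constants are universal. When $d_1<\infty$, one procedure attains the upper bounds for all $L$ at once.
\end{theorem}

\begin{proof}
The upper bound in \eqref{eq:main} and the last sentence are Theorem~\ref{th:adapt} with $\delta=1/16$ and $w_i=1$.

For the lower bound, suppose that $k=k^*(L)$ is finite. Lemma~\ref{lem:lower}(i), applied to any large layout, gives $k>L/5$. Let $l=\lfloor L/300\rfloor$, and suppose that $d_l\ge64k$. Take $64k$ types shattered by $\cU_l$, and place $s$ hypotheses at each, with $s$ so large that $\alpha L<N$. Let $Z$ consist of the hypotheses whose type carries no member of $I_1$. By shattering, $Z$ is a union of at most $l$ subfamilies, all disjoint from $I_1$. A given hypothesis lies outside $Z$ with probability at most $s\theta=1/32$. Lemma~\ref{lem:lower}(ii) now gives $L<300\,l$, a contradiction. So $k>d_l/64$. Since $L\le2^{10}l$, Lemma~\ref{lem:double} gives $d_L\le Cd_l$, and \eqref{eq:main} is proved.

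The upper bound in \eqref{eq:main} holds for every $L\ge1$, so Lemma~\ref{lem:double} gives $\Pi(L)\le C\Gamma(L)$. Conversely, let $l\le L$ and $l'=\max\{l,300\}$. Then
\[
1+d_l/l\le300\,(1+d_{l'}/l')\le Ck^*(l')/l'\le C\,\Pi(L).
\]
Hence $\Pi(L)\asymp\Gamma(L)$, and Lemma~\ref{lem:nets} completes \eqref{eq:price}.
\end{proof}

\begin{corollary}
Under the conditions of Theorem~\ref{th:main}, either $d_1<\infty$ and $k^*(L)\le Cd_1L\log L$, or $d_1=\infty$ and $k^*(L)=\infty$.
\end{corollary}

\begin{proof}
In the first case, combine \eqref{eq:price} with Result~\ref{res:hw}. In the second, use \eqref{eq:main}.
\end{proof}

\section{One-, Two- and Multi-Way Classified Hypotheses}

Throughout this section $\alpha\le1/8$.

\subsection{Ordered Criteria}

Suppose that the hypotheses are classified by $\nu$ ordered criteria, such as time, position or dose. Take $\cX=\mathbb R^\nu$, and let $\cS$ consist of all \emph{windows}, that is, products of $\nu$ intervals. A layout is then a $\nu$-way table with any number of hypotheses, possibly none, in each cell. The sizes of nets for these systems are known.

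\begin{result}\label{res:geo}
For windows with $\nu=2$ or $3$, $f(l)=O(l\log\log l)$ \citep{AES2010}. For large $l$, $f(l)\ge cl\log\log l$ when $\nu\ge2$, and $f(l)\ge cl\log l$ when $\nu\ge4$ \citep{PT2013}. For discs in the plane, $f(l)=O(l)$ \citep{MSW1990}.
\end{result}

\begin{theorem}\label{th:windows}
\begin{enumerate}
\item[(i)] Let $L\ge300$. For windows, $k^*(L)\asymp L$ if $\nu=1$, and $k^*(L)\asymp L\log\log L$ if $\nu=2$ or $3$. If $\nu\ge4$, then $k^*(L)\asymp L\log L$, with constants depending on $\nu$. For discs in the plane, together with the whole plane, $k^*(L)\asymp L$.
\item[(ii)] Let $k$ be sufficiently large and let $n\ge k$ be a power of two. In the $n\times n$ table with one hypothesis per cell, a procedure that is valid for all windows can have property $G(k,L)$ only if $L\le Ck/\log\log k$.
\end{enumerate}
\end{theorem}

Thus, for large $k$, the Data-Adaptive Peeled BH procedure achieves the critical constants $c\alpha k/(N\log\log k)$ in every ordered two-way table. By (ii), this order cannot be improved even in the balanced layout with one hypothesis per cell.

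\begin{proof}
(i) Shattered sets can be translated so that their bounding boxes are disjoint, and each window can be cut down to the relevant box. Hence $d_{l+l'}\ge d_l+d_{l'}$ for windows. It follows that $d_L\ge\lfloor L/l\rfloor d_l$ for $l\le L$, and so $L+d_L\ge L\Gamma(L)/2$. By \eqref{eq:main} and Lemmas~\ref{lem:double} and~\ref{lem:nets}, $k^*(L)\asymp L\Gamma(L)\asymp L\Phi(L)$. For $\nu=1$ we have $d_l=2l$. The other cases follow from Results~\ref{res:hw} and~\ref{res:geo}, since $d_1=2\nu$. For discs, use \eqref{eq:price} and $k^*(L)\ge cL$.

(ii) We use windows of equal area and widely different shapes, the device behind the lower bound of \citet{PT2013}. Since $G(k,L)$ implies $G(k,L')$ for $L'\le L$, and $k$ is large, it suffices to treat $L\le k$. Choose an integer $u$ with
\[
\frac{8k}{\log\log k}\le2^u<\frac{16k}{\log\log k}.
\]
For large $k$, $2^u$ divides $n$. For $0\le b\le u$, cut the rows into $2^b$ equal bands and the columns into $2^{u-b}$ equal bands. This gives $2^u$ windows of shape $b$, each with $s=N/2^u$ cells.

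With $I_1$ and $\theta$ as in Lemma~\ref{lem:lower}, such a window misses $I_1$ with probability $p=(1-\theta)^s=e^{-t}$, where $t\le2s\theta\le\frac12\log\log k$. Let $J=\lceil64/p\rceil$ and $g=\lceil\log_2(64\log\log k)\rceil$. Then $J\le65\sqrt{\log k}$, so $Jg\le u$ for large $k$. Choose all windows of the shapes $0,g,\ldots,(J-1)g$ that miss $I_1$. Their expected number is $Jp\,2^u\le65\cdot2^u$.

Let $Y$ be the number of chosen windows that contain a given cell. Its mean is $Jp\ge64$. Two windows through that cell with different shapes in our list share at most $s2^{-g}$ cells. Both miss $I_1$ with probability at most $p^2\exp(t2^{-g})\le p^2e^{1/128}$. By Chebyshev's inequality,
\[
\Pr(Y=0)\le\frac1{Jp}+e^{1/128}-1\le\frac1{32}.
\]
Lemma~\ref{lem:lower}(ii) gives $L<300\cdot65\cdot2^u\le Ck/\log\log k$.
\end{proof}

\subsection{Unordered Criteria}

Now let $\cX$ be the set of cells of an $m\times n$ table with $m\ge n$. A \emph{subtable} is a product $A\times B$ of any set $A$ of rows and any set $B$ of columns.

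\begin{theorem}\label{th:tables}
Let $L\ge300$.
\begin{enumerate}
\item[(i)] If $\cS$ consists of all unions of rows and all unions of columns, then
\[
c(L+m)\le k^*(L)\le C\{L+m\log^4(2L)\}.
\]
\item[(ii)] If $\cS$ consists of all subtables, then $\Pi(L)\asymp m$, and $k^*(L)\asymp mL$ for $L\le n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The cells of one column are shattered by unions of rows, and $|\cU_l|\le2^{m+n}$ for every $l$. So $m\le d_l\le2m$, and \eqref{eq:main} applies.

(ii) Any set of cells lying in $l$ columns is a union of $l$ subtables, and $|\cU_l|\le2^{l(m+n)}$. So $m\min\{l,n\}\le d_l\le2ml$, and Theorem~\ref{th:main} applies.
\end{proof}

\begin{remark}\rm
In both systems $\log|\cS|$ and the VC dimension are of order $m$. Yet when $m=n$ and $m\log^4m\ll k\ll m^2$, the first permits a constant multiple of the $k$th BH constant, while the second forces a loss of order $m$. Neither the number of subfamilies nor their own VC dimension separates these cases. The dimension of their unions does.
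\end{remark}

\subsection{Positively Dependent $p$-Values}

Recall that $\bP$ is positively regression dependent on the subset of nulls (PRDS) if $\E\{\phi(\bP)\mid P_i=x\}$ is non-decreasing in $x$ for every $i\in I_0$ and every bounded, coordinatewise non-decreasing $\phi$. This condition suffices for BH \citep{BY2001} and for the oracle procedures of \citet{NS2018}. It does not suffice for Theorem~\ref{th:main}.

Consider the complete table with $\nu\ge2$ criteria, $B\ge2$ levels of each, and one hypothesis per cell. Let $\cS$ consist of the whole table and the classes $S_{r,y}=\{x:x_r=y\}$. Put $k=\nu(B-1)$ and $L=4B$.

\begin{theorem}
For this layout, if $\nu$ exceeds a universal constant, some procedure with property $G(k,L)$ is valid under Assumption~\ref{as:ind}. For every $\nu\ge2$, no procedure with property $G(k,L)$ has $\FDR_S\le\alpha$ for all $S\in\cS$ and all PRDS distributions with uniform null $p$-values.
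\end{theorem}

\begin{proof}
A set of $D$ cells meets at most $2\nu D$ members of $\cS$. If it is shattered by $\cU_l$ and $D\ge l$, then $2^D\le(2e\nu D/l)^l$. Hence $d_l\le Cl\log(2\nu)$ and $\Psi(L)\le CB\log(2\nu)$. The first claim follows from Theorem~\ref{th:adapt}.

Suppose that a procedure contradicts the second claim. Let $s=N/B$ and $\tau=\alpha L/N=4\alpha/s\le1/4$. Take independent $U(0,1)$ variables $U_i$, and call $\tau U_i$ the small value and $\tau+(1-\tau)U_i$ the large value of cell $i$. For a cell $z$, let $A(z)$ be the set of the $k$ cells that differ from $z$ in exactly one coordinate. Let $Q$ be the law under which $z$ is uniform, the cells of $A(z)$ receive their small values, and all other cells receive their large values.

First fix $z$, and let the false nulls be the cells of $A(z)$, with their small values. Give all the nulls their small values with probability $\tau$, and their large values otherwise. The null $p$-values are uniform. Conditioning on one of them being $x$ decides between the two cases monotonically in $x$, so the law is PRDS. It follows that $\E_Q(\FDP_{\cX})\le\alpha/(1-\tau)\le1/6$, where $I_1=A(z)$. By $G(k,L)$ and \eqref{eq:true},
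\begin{equation}\label{eq:star}
\E_Q|R\cap A(z)|\ge7k/12 .
\end{equation}

Next fix $S=S_{r,y}$, and let $I_0=S$, with independent uniform $p$-values. Draw $y'$ uniformly from the levels other than $y$. For $j\in S$, let $z(j)$ be the cell $j$ with its $r$th coordinate changed to $y'$, so that $A(z(j))\cap S=\{j\}$. Give a cell outside $S$ its small value if it lies in $A(z(j))$ for some $j\in S$ with $P_j\le\tau$, and its large value otherwise. Given $y'$ and the $U_i$, all $p$-values are non-decreasing functions of the independent null ones, so this law is PRDS too.

With probability $s\tau(1-\tau)^{s-1}\ge4\alpha(1-4\alpha)\ge2\alpha$, exactly one $j\in S$ has $P_j\le\tau$. Given this event, the data have law $Q$ conditioned on $z_r\ne y$. Since $\Pr(R\cap S\ne\emptyset)\le\alpha$, we obtain
\[
Q(R\cap S_{r,y}\ne\emptyset\mid z_r\ne y)\le1/2 .
\]
The $k$ classes $S_{r,y}$ with $y\ne z_r$ cover $A(z)$, and each contains exactly one of its cells. Hence $\E_Q|R\cap A(z)|\le k/2$, which contradicts \eqref{eq:star}.
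\end{proof}

\section{Concluding Remarks}

A classification tells us where a list of discoveries will be read, as well as where signals may be found. Under independence, the worst-case cost of making the list reliable in all those places is the overhead of an $\varepsilon$-net. Any bound on nets therefore becomes a bound on critical constants. In an ordered two-way table, all windows can be protected at a cost of order $\log\log k$, and no smaller order is possible.

The results have limits. The guarantee applies to each subfamily fixed in advance, and not to one selected after seeing the discoveries. The FDR bound holds in finite samples, but the constants in the power bounds are large, so those bounds establish orders of magnitude and do not recommend a tuning. The procedure is randomized. It also has to search for a subfamily satisfying \eqref{eq:peel}, which takes polynomial time for two-way windows but for which we give no efficient method for subtables.

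Three questions remain open. The two sides of \eqref{eq:main} can differ by a factor of order $\log^4L$ when $d_l$ levels off, although \eqref{eq:price} has no such gap, and we do not know the exact order of $k^*(L)$ in that case. We do not know whether a non-randomized procedure attains the same price. Finally, the quantity that replaces the $\varepsilon$-net under PRDS has yet to be identified.

\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{lem:nets}}

Let $X$ be shattered by $\cU_l$, and let $Y$ be a smallest $(1/(2l))$-net of $X$. Then $X\setminus Y$ is covered by at most $l$ members of $\cS$ that miss $Y$. Each holds fewer than $|X|/(2l)$ points of $X$, so $|Y|\ge|X|/2$. Thus $d_l\le2f(2l)$. In particular $d_1\le2f(2)$, and for $l\ge2$ Lemma~\ref{lem:double} gives $d_l\le100\,d_{\lfloor l/2\rfloor}\le200f(l)$. Since $\Phi\ge1$, we have $\Gamma(L)\le C\Phi(L)$ for $L\ge2$.

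For the converse, it suffices to show $f(L)\le CL\Gamma(L)$ when $\Gamma(L)$ is finite. Let $X_0=X$ be a finite nonempty set, and put $\theta_r=2^{-r-1}|X|/L$. We construct nested sets $X_r$ with $|X_r|\le8^{-r}|X|$. Given $X_r$, let
\[
l_r=\lfloor|X_r|/\theta_r\rfloor\le2L\cdot4^{-r},
\]
and stop if $l_r=0$. Otherwise, Result~\ref{res:hw} provides $Y_r\subseteq X_r$, of size at most $Cd_{l_r}$, that meets every member of $\cU_{l_r}$ holding at least an eighth of $X_r$. Select members of $\cS$ one at a time, each missing $Y_r$ and covering at least $\theta_r$ points of $X_r$ not yet covered, until none is left. At most $l_r$ are selected. Let $X_{r+1}$ be the part of $X_r$ that they cover. Their union misses $Y_r$, so $|X_{r+1}|\le|X_r|/8$.

Let $Y=\bigcup_rY_r$, and let $S\in\cS$ miss $Y$. Because each selection was continued as long as possible, $S$ holds fewer than $\theta_r$ points of $X_r\setminus X_{r+1}$. At the final index, $X_r$ itself has fewer than $\theta_r$ points. Hence $|S\cap X|<\sum_r\theta_r\le|X|/L$, and $Y$ is a $(1/L)$-net. By Lemma~\ref{lem:double}, its size is at most
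\[
C\sum_{r:\,l_r\ge1}d_{l_r}\le C\,\Gamma(2L)\sum_{r\ge0}2L\cdot4^{-r}\le C'L\,\Gamma(L).
\]
This proves the lemma.

\end{document}
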